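# Permanent Occlusion in CRL: For Generic Angular Diffusions, the Ancestral Block Is the Unique Smallest Model of the Video

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal representation learning (CRL) usually assumes that the latent state can be decoded from the observations. A joint that the camera never sees violates this assumption: under noisy dynamics, even the complete video does not determine its position. This paper shows that the number of such variables, their mechanisms, and their posterior law can still be identified. The latent variables are angles that follow a causal diffusion with independent additive noise. The camera is an unknown embedding of a subset of them, and the law of the video is available for a range of frame gaps. Our first result concerns acyclic graphs in which every mechanism with a hidden parent is a trigonometric polynomial in its own variable, with an analytic leading coefficient that meets an explicit asymmetry condition. The *ancestral closure* of the visible variables is then the unique smallest model of the video among all smooth nondegenerate diffusions on closed manifolds, where size means dimension and then volume. Secondly, for every directed graph, this conclusion holds for almost all trigonometric polynomial mechanisms of any positive degree. For analytic cameras and initial laws, and against analytic competitors on tori, it also holds for a residual set of analytic mechanisms. One visible variable and one environment suffice, and the dynamics need not be reversible.

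## 1 Introduction

A camera records only some of the state variables of a physical system. The remaining variables continue to act on the recorded ones, so predicting or controlling the system requires a model of both. Labels for the unrecorded variables are often the hardest to obtain.

Causal representation learning (CRL) studies when latent variables and their mechanisms are determined by unlabeled data. Acartürk et al. (2026) prove that an ancestrally closed block of intervened variables is identifiable from independent samples under an injective observation map. They then apply this principle to videos of a robot arm. They treat the temporal dependence of the frames as a violation of their theory. They also report that a consistently occluded joint is poorly recovered, which they remedy with a second camera.

**The occlusion gap.** These two observations lead to one question: can temporal dependence replace the second camera? A hidden joint perturbs the motion of its children, so it leaves a trace in the video. That trace can be ambiguous, however. Suppose that only $x$ is observed in the stationary linear system

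$$dx=(-ax+cy)\,dt+\sqrt2\,dW_1,\qquad dy=-ry\,dt+\sqrt2\,dW_2 .$$

The spectral density of $x$ is proportional to $(\lambda^2+r^2+c^2)/\big((\lambda^2+a^2)(\lambda^2+r^2)\big)$. Hence $(a,c,r)=(1,1,2)$ and $(2,2,1)$ give the same observations, even though the graph and the noise are known.

We show that this ambiguity is absent for generic nonlinear systems of angles with independent additive noise, observed at variable frame gaps. There are two steps.

- **Structural bridge:** For acyclic graphs, we give a condition on individual mechanisms, called *harmonic diversity*. Under it, the visible variables and their ancestors form the unique smallest diffusion model of the video (Theorem 1). Competing models may have any closed connected state manifold, any smooth drift and camera, and any smooth nondegenerate noise.
- **Generic bridge:** The same conclusion holds for almost all trigonometric polynomial mechanisms on every directed graph, including graphs with cycles. An analytic version holds for a residual set of mechanisms (Theorem 2).

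In these settings, ancestral closure is the exact boundary of identifiability. All ancestors of the visible variables are identified, however distant, and no other variable affects the video.

## 2 Preliminaries

**Latent causal model.** Let $\mathcal G$ be a directed graph on $[n]$ without loops. Write $\mathrm{Pa}(i)$ for the parents of $i$ and $\mathrm{Pa}^+(i)\triangleq\mathrm{Pa}(i)\cup\{i\}$. For $S\subseteq[n]$, let $\mathbb T_S\triangleq\prod_{i\in S}\mathbb R/\ell_i\mathbb Z$. The state $Z_t\in\mathbb T_{[n]}$ evolves according to

$$dZ_i=b_i(Z_i,Z_{\mathrm{Pa}(i)})\,dt+\sqrt2\,dW_i ,\tag{1}$$

where the $W_i$ are independent Brownian motions and $b_i$ is the *mechanism* of node $i$. Each angle is measured in units of its own noise. Unknown noise levels therefore appear as unknown periods $\ell_i$.

**Assumptions.** The following hold throughout.

- *(A1) Regularity.* The mechanisms are smooth. The initial state has a continuous positive density, which need not be stationary.
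- *(A2) Occluded camera.* The frames are $X_t=f(Z_{\mathcal V,t})$. The nonempty visible set $\mathcal V$ and the smooth embedding $f:\mathbb T_{\mathcal V}\to\mathbb R^d$ are unknown.
- *(A3) Variable frame gaps.* The *video law* consists of the laws of $(X_0,X_{t_1},\dots,X_{t_1+\dots+t_r})$, for all $r$ and all gaps $t_j$ in a fixed nonempty open interval of positive numbers.

The interval in (A3) may be short and far from zero.

**Ancestral block.** Let $\mathcal A$ consist of $\mathcal V$ and all its ancestors, and let $m\triangleq|\mathcal A|$. The process $Z_{\mathcal A}$ is itself a diffusion, with generator $L=\Delta+b\cdot\nabla$ on $\mathbb T_{\mathcal A}$. We denote its initial density by $\mu$, and we regard $f$ as a function on $\mathbb T_{\mathcal A}$.

**Block identifiability without an encoder.** By Girsanov's theorem, the law of $Z$ on a bounded time interval is equivalent to that of a Brownian motion with uniform initial state. Given the entire visible path on that interval, a hidden angle therefore still has a conditional law equivalent to the uniform law. No encoder can output it. We instead ask whether the *model* is determined.

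**Definition 1 (Competitors).** A *competitor* consists of a closed connected Riemannian manifold $(\hat M,\hat g)$, a smooth vector field $\hat b$, a continuous positive initial density $\hat\mu$, and a smooth map $\hat f:\hat M\to\mathbb R^d$. Its state $\hat Z$ has generator $\hat L=\Delta_{\hat g}+\hat b$, and its frames are $\hat f(\hat Z_t)$. It is *no larger than the block* if either $\dim\hat M<m$, or $\dim\hat M=m$ and $\operatorname{vol}\hat M\le\operatorname{vol}\mathbb T_{\mathcal A}$.

Every smooth nondegenerate diffusion on $\hat M$ has this form, with $\hat g$ determined by its noise.

**Definition 2 (Identified block).** The ancestral block is *identified* if every competitor that has the same video law and is no larger than the block is isomorphic to it. Here, *isomorphic* means that some isometry $\Phi:\hat M\to\mathbb T_{\mathcal A}$ satisfies

$$\Phi_*\hat b=b,\qquad \hat f=f\circ\Phi,\qquad\hat\mu=\mu\circ\Phi .$$

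In particular, $m$ is then the least dimension of a competitor that reproduces the video law.

## 3 Structural Bridge: From Visible Variables to Their Ancestors

We call a complex function on a flat torus $\mathbb R^p/\Lambda$ *asymmetric* if the only isometries of $\mathbb R^p$ that preserve its lift are the translations in $\Lambda$. An asymmetric function need not be injective. We write $\mathrm i$ for the imaginary unit.

**Definition 3 (Harmonic diversity).** The mechanisms have *harmonic diversity* if the following hold for every $i\in\mathcal A$ that has a parent outside $\mathcal V$.

1. The mechanism is a trigonometric polynomial in its own variable, with top frequency $\omega_i>0$:
$$b_i=\sum_{|\theta|\le\omega_i}\beta_{i,\theta}(z_{\mathrm{Pa}(i)})\,e^{\mathrm i\theta z_i}.$$
2. The leading coefficient $\beta_i\triangleq\beta_{i,\omega_i}$ is real-analytic, and the *overtone*
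$$h_i\triangleq\omega_i^2\beta_i^2+\sum_{j\in\mathrm{Pa}(i)}(\partial_j\beta_i)^2\tag{2}$$
is asymmetric on $\mathbb T_{\mathrm{Pa}(i)}$.

The condition is checked one mechanism at a time. The lower coefficients, and the mechanisms of root nodes, may be arbitrary smooth functions.

**Theorem 1 (Identifiability of the ancestral block; see Appendices B.1–B.3).** *Assume (A1)–(A3). If $\mathcal G$ is acyclic and the mechanisms have harmonic diversity, then the ancestral block is identified.*

**A chain of controlled joints.** Let $\mathcal V=\{1\}$ and $\ell_i=2\pi$. Let $b_n$ be any smooth function of $z_n$, and for $i<n$ let

$$b_i=-\sin(z_i-\gamma_i)-\kappa_i\sin(z_i-z_{i+1}),\qquad\kappa_i\ne0 .$$

Each of these joints is pulled toward a goal $\gamma_i$ and toward its parent. Equation (2) gives

$$h_i=-\tfrac14\big(e^{-2\mathrm i\gamma_i}+2\kappa_ie^{-\mathrm i(\gamma_i+z_{i+1})}\big),$$

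which is asymmetric. A video of joint 1 therefore identifies the whole chain, including its length.

**Idea of the proof.** The video law determines the expectations of all products formed from the generator and the pixel functions. These products are differential operators. Some of them reduce to multiplication by a function, and we call such a function a *virtual pixel*.

A mechanism enters the first-order terms of these operators linearly and their zeroth-order terms quadratically. Filtering at twice its top frequency therefore removes all derivatives and leaves the overtone (2). This is a virtual pixel that depends on the hidden parents. Asymmetry turns it into coordinates for those parents, and the construction continues up the graph.

The main difficulty is that the same product may contain derivatives when it is evaluated in a competitor. We exclude this by comparing eigenvalues: a competitor in which the derivatives survive must be strictly larger than the block.

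**Comparison to existing identifiability results.** The block theorem of Acartürk et al. (2026) requires an injective camera, a known latent dimension, and at least as many interventional environments as block variables. Theorem 1 replaces these requirements with the dynamic model (1) and harmonic diversity, so neither theorem contains the other.

Identifiability results for latent diffusions assume an injective decoder (Hasan et al., 2022; Wang et al., 2026). Chen et al. (2024) allow non-invertible frames, but assume that the state is a function of a window of frames. Gao and Sick (2026) allow partial views, but require an occasional full view. Each of these assumptions fails when a variable in (1) is permanently hidden.

## 4 Generic Bridge: Typical Mechanisms and Embodied Video

### 4.1 Genericity

The next theorem shows that the conclusion of Theorem 1 is typical, and extends it to systems with feedback.

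**Theorem 2 (Generic identifiability; see Appendix B.4).** *Assume (A1)–(A3). Fix any directed graph, any nonempty visible set, and any periods.*

*(a) Let $N\ge1$. Consider the mechanisms for which each $b_i$ is a trigonometric polynomial of degree at most $N$ in each of the variables $z_{\mathrm{Pa}^+(i)}$. Outside a proper real algebraic set of coefficients, the ancestral block is identified for every camera and initial density.*

*(b) Fix an analytic camera and $\rho>0$. Let $\mathcal B$ be the Banach space of drifts on $\mathbb T_{\mathcal A}$ that respect the graph and whose Fourier coefficients satisfy $\sum_{i,k}|b_{i,k}|e^{\rho|k|}<\infty$. There is a dense $G_\delta$ subset of $\mathcal B$ on which the conclusion of Definition 2 holds for every analytic $\mu$ and every competitor on a torus with analytic $\hat g,\hat b,\hat\mu,\hat f$.*

### 4.2 Consequences for Visual State Estimation

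**Corollary 1 (see Appendix B.5).** *In the setting of Theorem 1 or Theorem 2(a), let a competitor have the same video law and be no larger than the block.*

1. *(State estimation.) Its posterior law of $\Phi(\hat Z_t)$, given any frames, is the true posterior law of $Z_{\mathcal A,t}$.*
2. *(Elementwise disentanglement.) If the competitor also has the form (1), then $\Phi$ only permutes, reflects, and shifts coordinates. Each hidden variable is thus identified separately, as is the graph of nonzero dependencies on $\mathcal A$.*
3. *(Unknown interventions.) Suppose that several environments differ only in their mechanisms, and that the hypotheses hold in each with the same graph. Suppose that the competitors differ only in their drifts. If the identity is the only isometry of $\mathbb T_{\mathcal A}$ that preserves both $f$ and $\mu$, then one $\Phi$ serves all environments. The intervention targets in $\mathcal A$ are therefore identified, even if none is visible.*

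**Scope of the guarantee.** The block cannot be enlarged, because mechanisms outside $\mathcal A$ do not affect the video. Neither part of the size restriction can be dropped. Adding a hidden child raises the dimension and preserves the video law. Passing to the double cover of a hidden circle raises the volume and also preserves the video law.

## 5 Concluding Remarks

For generic diffusions of angles with additive noise, in the senses of Theorem 2, temporal dependence compensates for permanent occlusion. The smallest model of the video consists of the visible variables and their ancestors, and it gives the correct posterior for each of them. A second camera would sharpen that posterior, but identifiability does not require one. It remains open how many frames are needed to estimate a distant ancestor, and whether the result extends to inertial dynamics or to a single frame rate.

## A Related Work and Limitations

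**Hidden components of Markov processes.** Identifying a Markov chain from a function of its state is a problem of Blackwell and Koopmans (1957). For finite chains observed through a partition of the states, different generators of the same size commonly give the same law (Kienker, 1989). Hu and Shum (2012) identify a hidden state in discrete time under limited-feedback, operator-injectivity, and normalization assumptions. Geiger et al. (2015) use non-Gaussian noise in linear autoregressions with hidden components. Gross (2020) reconstructs a scenery on a torus when the law of the latent motion is known. For deterministic analytic control systems, uniqueness of minimal realizations is due to Sussmann (1977).

**Origins of the techniques.** Commutators of a generator with an observation function are the subject of the estimation algebra in nonlinear filtering (Brockett and Clark, 1980). Hazewinkel and Marcus (1982) showed that a nonlinear sensor can make this algebra very large. The conjugation in Lemma 3 is modeled on the gauge transformation of pathwise filtering (Clark, 1978). The comparison of multiplicities in Proposition 1 adapts the linear-systems fact that every realization contains the poles of a minimal one. Lemma 2 uses an idea from Riemannian submersions, namely that horizontal geodesics carry fibers to fibers.

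**Limitations.**

- The results concern exact laws. They provide no algorithm or sample complexity.
- The true system has first-order dynamics, additive noise, and circular coordinates. Compactness is used in the eigenvalue comparison.
- A single frame gap is not covered.
- Harmonic diversity is sufficient, and we do not claim that it is necessary.
- Theorem 2(b) is a Baire category statement about analytic models. We do not prove its analogue for all smooth mechanisms.

## B Proofs

We discard the variables outside $\mathcal A$ and write $T\triangleq\mathbb T_{\mathcal A}$. All $L^2$ spaces are complex and use Riemannian volume. We use three standard facts about an operator $L=\Delta+b$ on a closed manifold. It generates an analytic semigroup on $L^2$. The operators $e^{tL}$ have smooth kernels for $t>0$. Finally, $\bigcap_k\operatorname{dom}L^k=C^\infty$.

Functions are identified with their multiplication operators. A *word* in a family of operators is a real noncommutative polynomial in them, and $\operatorname{ad}_AB\triangleq[A,B]$.

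### B.1 Virtual Pixels

Let $\mathcal P$ be the smallest set of smooth real functions on $T$ that contains the components of $f$ and is closed under two rules.

- **(P1)** A smooth function of finitely many members is a member.
- **(P2)** If a word in $L$ and members of $\mathcal P$ is multiplication by a function, then that function is a member.

Call $S\subseteq\mathcal A$ *resolved* if there is an open set $U\subseteq\mathbb T_S$ of full measure such that every real $\chi\in C_c^\infty(U)$, viewed as a function on $T$, lies in $\mathcal P$. The set $\mathcal V$ is resolved by (A2) and (P1).

**Lemma 1.** *Let $L=\Delta+b$ act on a closed manifold, or on a disjoint union of two. Let $\mathcal N\subseteq L^2$ be closed and invariant under every $e^{tL}$, and let the smooth real functions $a_1,\dots,a_r$ preserve $\mathcal N$. Then every smooth function of the $a_j$ preserves $\mathcal N$. Every word in $L,a_1,\dots,a_r$ preserves $\mathcal N\cap C^\infty$, and it preserves $\mathcal N$ if it is a multiplication operator.*

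*Proof.* The first claim follows by uniform polynomial approximation. For smooth $u\in\mathcal N$, we have $Lu=\lim_{t\downarrow0}(e^{tL}u-u)/t\in\mathcal N$, so words preserve $\mathcal N\cap C^\infty$. This space is dense in $\mathcal N$ because $e^{tL}u\to u$. Multiplication operators are bounded, which gives the last claim. ∎

In particular, a closed subspace of $L^2(T)$ that is invariant under $e^{tL}$ and $f$ is invariant under all of $\mathcal P$.

### B.2 Resolving the Ancestral Block

Write $D^rc[v]\triangleq\frac{d^r}{dt^r}c(\cdot+tv)\big|_{t=0}$.

**Lemma 2 (Coordinates from one asymmetric function).** *Let $h$ be analytic and asymmetric on a flat torus of dimension $p$. Let $\mathcal F$ be the smallest real algebra that contains $\operatorname{Re}h$ and $\operatorname{Im}h$ and is closed under $(a,c)\mapsto D^rc[\nabla a]$ for all $r\ge1$. There is an open set $\Omega$ of full measure such that, at each $u\in\Omega$, the gradients of $\mathcal F$ span $\mathbb R^p$ and $\mathcal F$ separates $u$ from every other point of the torus.*

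*Proof.* Write $u\sim v$ if all members of $\mathcal F$ agree at $u$ and $v$. For $a,c\in\mathcal F$, the function $t\mapsto c(u+t\nabla a(u))$ is analytic on $\mathbb R$. Its Taylor coefficients are values at $u$ of members of $\mathcal F$. Hence

$$u\sim v\quad\Longrightarrow\quad u+t\nabla a(u)\sim v+t\nabla a(v)\qquad(a\in\mathcal F,\ t\in\mathbb R).\tag{3}$$

*Step 1: for $c\in\mathcal F$, the gradient $\nabla c$ takes countably many values on each class.* By (3), the almost periodic function $\psi(t)=c(u+t\nabla c(u))$ is the same for all $u$ in the class. Let $\Sigma$ be the countable set of $\lambda$ for which $\psi(t)e^{-\mathrm i\lambda t}$ has nonzero mean.

Fix $u$ in the class and put $\nu=\nabla c(u)$. The closure $K$ of $\mathbb R\nu$ is a subtorus, and there are countably many subtori. Expand $c(u+\cdot)$ on $K$ in a Fourier series, with frequencies in the tangent space of $K$. Let $B$ be the set of frequencies with nonzero coefficient.

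By Weyl's equidistribution theorem, the coefficient at $k$ is the mean of $\psi(t)e^{-\mathrm it\,k\cdot\nu}$. Thus $k\cdot\nu\in\Sigma$ for all $k\in B$. Since $\nu$ is tangent to $K$, it is also the gradient at $0$ of the restricted function. Thus $\nu\in\operatorname{span}B$. It follows that $\nu$ is determined by $K$, by a basis of $\operatorname{span}B$ chosen from $B$, and by its inner products with that basis. Each has countably many possibilities.

*Step 2: the gradients have full rank somewhere.* Let their maximal rank $s$ be attained at $u_0$ by $a_1,\dots,a_s$. Near $u_0$, every gradient lies in the span of the $\nabla a_j$. A small connected piece $C$ of the level set of $(a_1,\dots,a_s)$ through $u_0$ therefore lies in one class.

By Step 1 and connectedness, each $\nabla a_j$ is constant on $C$. So $C$ is an open piece of $u_0+E^\perp$, where $E=\operatorname{span}_j\nabla a_j(u_0)$. Applying (3) to linear combinations of the $a_j$ gives

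$$h(u_0+w+\xi)=h(u_0+\xi)$$

for all $\xi\in E$ and all small $w\in E^\perp$. By analyticity, $h$ is invariant under all translations in $E^\perp$. Asymmetry forces $E^\perp=0$, so $s=p$.

*Step 3: separation.* Let $\Omega$ be the set on which $\nabla a_1,\dots,\nabla a_p$ are independent. It is open, and it has full measure by analyticity. Let $u\in\Omega$ and $v\sim u$. The functions $\nabla a_j\cdot\nabla a_k$ belong to $\mathcal F$, so some orthogonal matrix $O$ satisfies $O\nabla a_j(u)=\nabla a_j(v)$ for all $j$. By (3), $h(u+\xi)=h(v+O\xi)$ for all $\xi\in\mathbb R^p$. Asymmetry gives $v=u$. ∎

The next lemma includes a cross term that is needed only for graphs with cycles.

**Lemma 3 (One step up the graph).** *Let $S$ be resolved and $i\in S$. Obtain $b^0$ from $b$ by setting to zero any chosen components $b_k$ with $k\ne i$ and $\mathrm{Pa}^+(k)\subseteq S$. Suppose that every $b^0_j$ is a trigonometric polynomial in $z_i$ with frequencies in $[-\omega,\omega]$, where $0<\omega\in(2\pi/\ell_i)\mathbb Z$. Let $\alpha_j$ be the coefficient of $e^{\mathrm i\omega z_i}$ in $b^0_j$, and put*

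$$h\triangleq\omega^2\alpha_i^2+\sum_{j\ne i}(\partial_j\alpha_i)^2-2\mathrm i\omega\sum_{j\ne i}\alpha_j\,\partial_j\alpha_i .\tag{4}$$

*If $h$ is an analytic asymmetric function on $\mathbb T_J$ for some $J\subseteq\mathcal A$, then $S\cup J$ is resolved.*

*Proof.* Let $U$ witness that $S$ is resolved. Call a differential operator $A$ *available* if $\chi A$ is a complex linear combination of words in $L$ and $\mathcal P$, for every $\chi\in C_c^\infty(U)$. Available operators form an algebra, since $\chi AB=(\chi A)(\chi'B)$ when $\chi'=1$ near the support of $\chi$. Their real and imaginary parts are available. By (P2), if a real function $a$ is available, then $\chi a\in\mathcal P$ for real $\chi$.

*Step 1: basic operators.* The generator and all smooth functions of $z_S$ are available. For $k\in S$ and $\theta=2\pi/\ell_k$,

$$[L,e^{\mathrm i\theta z_k}]=e^{\mathrm i\theta z_k}(2\mathrm i\theta P_k-\theta^2),\qquad P_k\triangleq\partial_k+\tfrac12b_k .$$

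So $P_k$ is available. If $\mathrm{Pa}^+(k)\subseteq S$, then $b_k$ is available, and so is $b_k\partial_k$. Therefore $L^0\triangleq\Delta+b^0\cdot\nabla$ is available.

*Step 2: the function $h$ is available.* Let $\bar b$ be the mean of $b_i$ over $z_i$. Let $\Theta$ be the function with zero mean over $z_i$ that satisfies $\partial_i\Theta=(b_i-\bar b)/2$. We compute after conjugation by $e^\Theta$, which leaves multiplication operators unchanged:

$$\tilde P\triangleq e^\Theta P_ie^{-\Theta}=\partial_i+\tfrac12\bar b,$$

$$\tilde L\triangleq e^\Theta L^0e^{-\Theta}=\Delta+(b^0-2\nabla\Theta)\cdot\nabla+|\nabla\Theta|^2-b^0\cdot\nabla\Theta-\Delta\Theta .$$

Write $\tilde L=\sum_{|\theta|\le2\omega}e^{\mathrm i\theta z_i}A_\theta$, where the coefficients of each $A_\theta$ do not depend on $z_i$. Only $|\nabla\Theta|^2-b^0\cdot\nabla\Theta$ contributes at frequency $2\omega$. The coefficient of $e^{\mathrm i\omega z_i}$ in $\Theta$ is $\alpha_i/(2\mathrm i\omega)$, so

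$$A_{2\omega}=\frac{\alpha_i^2}4-\sum_{j\ne i}\frac{(\partial_j\alpha_i)^2}{4\omega^2}-\frac{\alpha_i^2}2-\sum_{j\ne i}\frac{\alpha_j\partial_j\alpha_i}{2\mathrm i\omega}=-\frac h{4\omega^2}.$$

On operators of frequency $\theta$, the map $\operatorname{ad}_{\tilde P}-\mathrm i\theta$ equals $\operatorname{ad}_{\bar b/2}$. This map preserves the frequency and lowers the order. Its cube therefore annihilates $e^{\mathrm i\theta z_i}A_\theta$, which has order at most two. On the function $e^{2\mathrm i\omega z_i}h$, the map $\operatorname{ad}_{\tilde P}$ acts as the scalar $2\mathrm i\omega$. Undoing the conjugation, we obtain

$$\prod_{\theta}(\operatorname{ad}_{P_i}-\mathrm i\theta)^3\,L^0=C\,e^{2\mathrm i\omega z_i}h,\qquad C\ne0,$$

where the product runs over $\theta\in(2\pi/\ell_i)\mathbb Z$ with $-2\omega\le\theta<2\omega$. Hence $h$ is available.

*Step 3: the algebra $\mathcal F$ of Lemma 2 is available.* Let $a$ and $c$ be available functions. By induction on $r$, the operator $\operatorname{ad}_L^r c$ has order at most $r$, with leading part

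$$2^r\sum_{j_1,\dots,j_r}(\partial_{j_1}\cdots\partial_{j_r}c)\,\partial_{j_1}\cdots\partial_{j_r}.$$

It follows that $\operatorname{ad}_a^r\operatorname{ad}_L^rc=(-2)^r\,r!\,D^rc[\nabla a]$, so this function is available.

*Step 4: localization.* Let $U'\subseteq\mathbb T_{S\cup J}$ be the open set of full measure on which $z_S\in U$ and $z_J\in\Omega$. Fix $z\in U'$, and choose $\chi\in C_c^\infty(U)$ equal to one near $z_S$. The real functions $\chi a$, with $a\in\mathcal F$ or $a\in C^\infty(\mathbb T_S)$, belong to $\mathcal P$. By Lemma 2, they contain a coordinate system on an open neighborhood $B$ of $z$, and they separate $z$ from all other points.

By compactness, finitely many of them form a map $F$ that includes those coordinates and satisfies $F(z)\notin F(\mathbb T_{S\cup J}\setminus B)$. Every smooth function supported close enough to $z$ is then a smooth function of $F$. Indeed, express it in those coordinates and multiply by a cutoff that equals one near $F(z)$ and vanishes on $F(\mathbb T_{S\cup J}\setminus B)$. By (P1) and a partition of unity, every real member of $C_c^\infty(U')$ lies in $\mathcal P$. ∎

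**Lemma 4.** *Under the hypotheses of Theorem 1, $\mathcal A$ is resolved.*

*Proof.* Treat the nodes of $\mathcal A$ in an order that lists children before parents. We show inductively that the set $S$, consisting of $\mathcal V$ and the parents of all treated nodes, is resolved.

The next node $i$ is visible or has a treated child, so $i\in S$. If $\mathrm{Pa}(i)\subseteq\mathcal V$, there is nothing to prove. Otherwise, every child $k$ of $i$ has been treated, so $\mathrm{Pa}^+(k)\subseteq S$. Set the mechanisms of these children to zero in Lemma 3. Then only $b^0_i$ depends on $z_i$, and (4) with $\omega=\omega_i$ reduces to (2). Hence $S\cup\mathrm{Pa}(i)$ is resolved. ∎

### B.3 A Resolved Block Is the Unique Smallest Model

We use two results on compact operators (Simon, 2005, Chapters 1 and 3). Eigenvalues are counted with algebraic multiplicity. Lidskii's theorem states that the trace of a trace-class operator is the sum of its eigenvalues. The Schur–Weyl inequality states that $\sum_j|\lambda_j(A)|^2\le\|A\|_{\mathrm{HS}}^2$.

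**Lemma 5.** *Let $\hat L=\Delta_{\hat g}+\hat b$ act on a closed manifold $\hat M$ of dimension $p$. Let $A$ be a differential operator of order at most $2r$, where $r\ge1$, and let $\sigma$ be its symbol of order $2r$ under the convention $\partial\mapsto\mathrm i\xi$. As $t\downarrow0$,*

$$t^{p/2}\operatorname{tr}e^{2t\hat L}\to(8\pi)^{-p/2}\operatorname{vol}\hat M,$$

$$t^{p/2}\big\|(1-t^rA)e^{t\hat L}\big\|_{\mathrm{HS}}^2\to(2\pi)^{-p}\int_{T^*\hat M}|1-\sigma|^2e^{-2|\xi|^2}.$$

*For $A=0$, the two limits coincide.*

*Proof.* We use the heat kernel expansion for generalized Laplacians, which does not require self-adjointness (Berline et al., 1992, Theorem 2.30). Up to an error that is $O(t^K)$ in $C^K$, for any prescribed $K$, the kernel of $e^{t\hat L}$ is a finite sum

$$(4\pi t)^{-p/2}e^{-\operatorname{dist}(y,w)^2/4t}\sum_{j\ge0}t^j\Psi_j(y,w).$$

The $\Psi_j$ are smooth and supported near the diagonal, and $\Psi_0(w,w)=1$. Integration along the diagonal gives the first limit.

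For the second, substitute $y=\exp_w(\sqrt t\,v)$. The kernel of $(1-t^rA)e^{t\hat L}$, multiplied by $t^{p/2}$, converges to

$$\big(1-\sigma(w,-\mathrm i\partial_v)\big)(4\pi)^{-p/2}e^{-|v|^2/4}.$$

Apart from the negligible error term, it is bounded by a fixed polynomial in $|v|$ times $e^{-|v|^2/4}$. Dominated convergence and Plancherel's identity in $v$ give the limit. ∎

**Proposition 1.** *If $\mathcal A$ is resolved, then the ancestral block is identified.*

*Proof.* Let $U\subseteq T$ witness that $\mathcal A$ is resolved. Take a competitor that has the same video law and is no larger than the block. On the disjoint union $T\sqcup\hat M$, put $\mathbf L=L\oplus\hat L$ and $\mathbf f=(f,\hat f)$.

*Step 1: a common invariant subspace.* Let $\mathcal H\subseteq L^2(T)\oplus L^2(\hat M)$ be the closed span of the functions

$$\varphi_0(\mathbf f)\,e^{t_1\mathbf L}\varphi_1(\mathbf f)\cdots e^{t_r\mathbf L}\varphi_r(\mathbf f)\,1,\qquad r\ge0,\ t_j>0,\ \varphi_j\in C^\infty(\mathbb R^d).$$

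It contains $1$, and it is invariant under $e^{t\mathbf L}$ and the components of $\mathbf f$. We claim that

$$\int_Tu\,\mu=\int_{\hat M}\hat u\,\hat\mu\qquad\text{for all }(u,\hat u)\in\mathcal H.\tag{5}$$

For a spanning function, the two sides are the expectations of the same product of functions of the frames, one in each model. They agree for the gaps in (A3). Analyticity in each $t_j$ extends the equality to all positive gaps, and continuity extends it to $\mathcal H$.

The subspace has two further properties.

- **(H1)** Its projection to $L^2(T)$ is dense. The closure of the projection is invariant under $e^{tL}$ and $f$, and hence under $\mathcal P$ by Lemma 1. It contains $1$, so it contains $C_c^\infty(U)$.
- **(H2)** If $(u,0)\in\mathcal H$, then $u=0$. Such $u$ form a closed subspace that is likewise invariant under $\mathcal P$. By (5), $\int\chi u\mu=0$ for all $\chi\in C_c^\infty(U)$.

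*Step 2: comparison of eigenvalues.* Let $\mathbf K=K\oplus\hat K$ be a Hilbert–Schmidt operator that preserves $\mathcal H$. Its resolvent preserves $\mathcal H$ near infinity, by the Neumann series. The resolvent set is connected, so this holds on all of it by analytic continuation. Therefore the Riesz projection $\Pi\oplus\hat\Pi$ at any nonzero eigenvalue preserves $\mathcal H$.

The finite-dimensional space $(\Pi\oplus\hat\Pi)\mathcal H$ projects onto the range of $\Pi$, by (H1). It projects injectively into the range of $\hat\Pi$, by (H2). So every nonzero eigenvalue of $K$ is an eigenvalue of $\hat K$ with at least the same multiplicity. Lidskii's theorem and the Schur–Weyl inequality give

$$|\operatorname{tr}K^2|\le\|\hat K\|_{\mathrm{HS}}^2.\tag{6}$$

Take $\mathbf K=e^{t\mathbf L}$ and let $t\downarrow0$. By Lemma 5, $\dim\hat M\ge m$, and $\operatorname{vol}\hat M\ge\operatorname{vol}T$ if the dimensions agree. The competitor is no larger than the block, so

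$$\dim\hat M=m,\qquad\operatorname{vol}\hat M=\operatorname{vol}T.\tag{7}$$

*Step 3: virtual pixels are functions in the competitor.* Call a smooth real function $(a,\hat a)$ on $T\sqcup\hat M$ *matched* if it preserves $\mathcal H$. We show that every $a\in\mathcal P$ has a matched extension. The components of $f$ have one, and Lemma 1 handles rule (P1).

For rule (P2), take a word that equals the function $a$ on $T$. Replace $L$ by $\mathbf L$ and each function in the word by a matched extension. This gives a real differential operator $\mathbf Q=a\oplus\hat Q$ that preserves $\mathcal H\cap C^\infty$.

Suppose that $\hat Q$ has order $r\ge1$. Its principal symbol is $\mathrm i^rq$, where $q$ is real and not identically zero. For $\varepsilon>0$, the Hilbert–Schmidt operator

$$\mathbf K_t\triangleq\big(1-\varepsilon(-t)^r\mathbf Q^2\big)e^{t\mathbf L}$$

preserves $\mathcal H$. On $T$, the operator $\mathbf Q$ is bounded, so Lemma 5 gives

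$$t^{m/2}\operatorname{tr}K_t^2=t^{m/2}\Big(\operatorname{tr}e^{2tL}+O\big(t^r\|e^{tL}\|_{\mathrm{HS}}^2\big)\Big)\to(8\pi)^{-m/2}\operatorname{vol}T .$$

On $\hat M$, Lemma 5 with $\sigma=\varepsilon q^2$ gives

$$t^{m/2}\|\hat K_t\|_{\mathrm{HS}}^2\to(8\pi)^{-m/2}\operatorname{vol}\hat M-(2\pi)^{-m}\int_{T^*\hat M}(2\varepsilon q^2-\varepsilon^2q^4)e^{-2|\xi|^2}.$$

The last integral is positive for small $\varepsilon$. Then (6) implies $\operatorname{vol}T<\operatorname{vol}\hat M$, which contradicts (7). So $\hat Q$ is a function, and $\mathbf Q$ is matched by Lemma 1.

*Step 4: an isometry on sets of full measure.* Matched functions form an algebra contained in $\mathcal H$. Applying (5) to their even powers shows that $\sup|a|=\sup|\hat a|$. The extension $a\mapsto\hat a$ is therefore unique, linear, and multiplicative. It also preserves inner products of gradients, because $[[\mathbf L,\mathbf a],\mathbf c]=2\nabla\mathbf a\cdot\nabla\mathbf c$ is matched whenever $\mathbf a$ and $\mathbf c$ are.

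For $y\in\hat M$, the functional $a\mapsto\hat a(y)$ on $C_c^\infty(U)$ extends to a multiplicative linear functional on $C_0(U)$. It is therefore zero or evaluation at a point $\Phi(y)\in U$. Let $\hat U$ be the open set on which it is nonzero. For $a\in C_c^\infty(U)$, we have $\hat a=a\circ\Phi$ on $\hat U$ and $\hat a=0$ elsewhere.

Taking $a$ to be cutoff coordinate functions shows that $\Phi$ is smooth. It preserves inner products of gradients and the dimensions agree, so it is a local isometry. By (5), it carries the restriction of $\hat\mu$ to $\hat U$ onto $\mu$. Hence $\hat U$ and $\Phi(\hat U)$ both have full measure. Now

$$\operatorname{vol}\hat M=\int_T\#\Phi^{-1}(z)\,dz ,$$

so (7) forces almost every point to have exactly one preimage. The set of points with at least two preimages is open, so it is empty. Thus $\Phi$ is injective.

*Step 5: extension.* The map $Ru=u\circ\Phi$ is unitary from $L^2(T)$ onto $L^2(\hat M)$. Its graph lies in $\mathcal H$, because $C_c^\infty(U)$ is dense. By (H2) and the surjectivity of $R$, the graph is all of $\mathcal H$. Invariance of $\mathcal H$ now gives $Re^{tL}=e^{t\hat L}R$.

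It follows that $R$ maps $C^\infty(T)=\bigcap_k\operatorname{dom}L^k$ onto $C^\infty(\hat M)$. Apply $R$ and $R^{-1}$ to the components of Euclidean embeddings of the two manifolds. This shows that $\Phi$ and $\Phi^{-1}$ extend smoothly, and by density the extensions are mutually inverse. The resulting diffeomorphism conjugates $\hat L$ to $L$, so it is an isometry with $\Phi_*\hat b=b$. Finally, $\hat f=f\circ\Phi$ because the components of $\mathbf f$ lie in $\mathcal H$, and $\hat\mu=\mu\circ\Phi$ by (5). ∎

Theorem 1 follows from Lemma 4 and Proposition 1.

### B.4 Proof of Theorem 2

**Part (a).** Put $\theta_j=2\pi/\ell_j$. Fix $i\in\mathcal A$ with at least one parent, and form $h$ in (4) with $b^0=b$ and $\omega=N\theta_i$. A cross term occurs only when $j$ is both a parent and a child of $i$. So $h$ depends only on $z_J$, where $J$ consists of the parents of $i$ and the parents of all such $j$, with $i$ removed. We show that $h$ is generically asymmetric on $\mathbb T_J$.

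As the real coefficients of $b$ vary, $\alpha_i$ and the relevant $\alpha_j$ range independently over all complex trigonometric polynomials of degree at most $N$ in each of their variables. Each Fourier coefficient $h_k$ of $h$ is a polynomial in their coefficients. Let $\mathcal K$ be the finite set of $k$ for which this polynomial is not identically zero.

The set $\mathcal K$ contains $\theta_le_l$ for every $l\in J$, as the following choices show. All unmentioned $\alpha_j$ are set to zero.

- If $l\in\mathrm{Pa}(i)$, take $\alpha_i=1+e^{\mathrm i\theta_lz_l}$.
- Otherwise, $l\in\mathrm{Pa}(j)$ for some $j$ that is both a parent and a child of $i$. Take $\alpha_i=e^{\mathrm i\theta_jz_j}$ and $\alpha_j=e^{\mathrm i(\theta_lz_l-\theta_jz_j)}$.

Replacing $z$ by $z+\mathrm iy$ in $\alpha_i$ and all the $\alpha_j$ multiplies $h_k$ by $e^{-k\cdot y}$. Hence, for distinct $k,k'\in\mathcal K$, the real polynomial $|h_k|^2-|h_{k'}|^2$ is not identically zero. Outside a proper algebraic set, the moduli $|h_k|$ for $k\in\mathcal K$ are therefore nonzero and distinct.

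An isometry that preserves such an $h$ permutes its frequencies and preserves these moduli. Its linear part thus fixes each $\theta_le_l$ and is the identity. Its translation part $v$ satisfies $e^{\mathrm i\theta_lv_l}=1$ for all $l$, so $v$ is a period. Hence $h$ is asymmetric.

Exclude the union of these algebraic sets over $i$. By Lemma 3, any resolved set that contains $i$ extends to a resolved set that contains $\mathrm{Pa}(i)$. Starting from $\mathcal V$, we find that $\mathcal A$ is resolved. Proposition 1 completes the proof. ∎

**Part (b).** By part (a), the drifts whose block is identified for every $\mu$ are dense in $\mathcal B$.

For an integer $R\ge1$, let $\mathcal C_R$ be the set of pairs consisting of an initial density $\mu$ and a competitor on a standard torus, subject to three conditions:

- The competitor is no larger than the block.
- Every component $c$ of $\mu,\hat g,\hat b,\hat\mu,\hat f$ satisfies $\sum_k|c_k|e^{|k|/R}\le R$.
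- The densities $\mu,\hat\mu$ and the eigenvalues of $\hat g$ are at least $1/R$.

The set $\mathcal C_R$ is compact in the $C^\infty$ topology. Every pair to which part (b) applies lies in $\mathcal C_R$ for all large $R$.

Call a competitor *$\varepsilon$-close* to the block if some diffeomorphism onto $T$ carries $\hat g,\hat b,\hat\mu,\hat f$ to within uniform distance less than $\varepsilon$ of the flat metric, $b$, $\mu$, and $f$. This is an open condition on the data. Let $F_R\subseteq\mathcal B$ be the set of drifts for which some pair in $\mathcal C_R$ has matching video laws and is not $1/R$-close.

Finite-dimensional laws depend continuously on the data in the $C^\infty$ topology. By compactness of $\mathcal C_R$, the set $F_R$ is therefore closed. It misses the dense set above, so it is nowhere dense. By Baire's theorem, $\mathcal B\setminus\bigcup_RF_R$ is a dense $G_\delta$.

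Take $b$ in this set, an analytic $\mu$, and an analytic competitor on a torus that has the same video law and is no larger than the block. The competitor is $1/R$-close for all large $R$. The corresponding diffeomorphisms $\Phi_R$ have bi-Lipschitz constants tending to one. A subsequence converges uniformly to a distance-preserving bijection $\Phi$, which is smooth by the Myers–Steenrod theorem. Passing to the limit gives $\hat f=f\circ\Phi$ and $\hat\mu=\mu\circ\Phi$.

If $\gamma$ is an integral curve of $\hat b$, then $\Phi_R\circ\gamma$ solves $\dot z=b(z)+O(1/R)$. Its limit $\Phi\circ\gamma$ is therefore an integral curve of $b$, and $\Phi_*\hat b=b$. ∎

### B.5 Proof of Corollary 1

The isomorphism gives $(\Phi(\hat Z),\hat f(\hat Z))$ the same law as $(Z_{\mathcal A},X)$. This proves item 1.

For item 2, the linear part of $\Phi$ is an isometry between two rectangular lattices. In such a lattice, the vectors $\pm\ell_ie_i$ are exactly the nonzero vectors that cannot be written as $u+v$ with nonzero lattice vectors satisfying $u\cdot v\ge0$. This description is preserved by isometries, so the linear part is a signed permutation. Since $\Phi_*\hat b=b$, the patterns of nonzero partial derivatives agree under that permutation.

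For item 3, let $\Phi_k$ be the isomorphism in environment $k$. The isometry $\Phi_k\circ\Phi_0^{-1}$ preserves $f$ and $\mu$, so it is the identity. The differences $b^{(k)}-b^{(0)}$ are thus determined in common coordinates, and their nonzero components are the intervention targets in $\mathcal A$. ∎
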